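# Multi-View Mixtures Tolerate Constant Misspecification, Whatever the Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel spectral methods learn a mixture of $k$ nonparametric product distributions from three views. Their guarantees allow conditional independence to fail only by an amount that vanishes as $k$ grows. We show that this restriction is unnecessary. Suppose the data distribution is within total variation $\epsilon$ of a three-view mixture whose component embeddings have smallest singular value at least $\gamma$. We give a polynomial-time kernel algorithm that recovers the weights and components from $m$ samples with total error $\mathrm{poly}(1/\gamma)\,(\epsilon+\sqrt{k/m})$. No lower bound on the weights is needed, and the dependence on $\epsilon$, $k$ and $m$ is optimal. On finite alphabets the kernel need not be supplied. There we obtain a polynomial-time algorithm for entrywise $\ell_1$ decomposition into observable components, with an approximation factor independent of the rank and the dimension.

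## 1 Introduction

In a multi-view model, three observed variables are independent given a hidden class. Song, Anandkumar, Dai and Xie (2013) showed how to learn such a model without parametric assumptions. They embed the distribution in a reproducing kernel Hilbert space (RKHS), whiten it, and run a tensor power method. On flow cytometry data they found that the method does poorly when conditional independence is badly violated.

This raises a quantitative question: *must the tolerable violation shrink as the number of classes grows?* The whitening analysis requires a perturbation smaller than the $k$-th singular value of the two-view covariance operator. For a kernel bounded by one, that value is at most $1/k$. A violation of mass $\epsilon\gg1/k$ can erase many classes outright and replace them with others. The question is whether the remaining classes can still be found.

In this paper we show that they can, with total damage proportional to $\epsilon$. The key idea is to replace whitening by clustering. The component embeddings in one view are $k$ points that we cannot observe. Using the other two views, a semidefinite program can nevertheless assign these points to their nearest centers in any given list. It uses only expectations of functions bounded independently of $k$, so contamination has bounded effect. We then run a variant of Lloyd's algorithm on the unobserved points.

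Earlier guarantees for tensor methods compare the noise with a single component. This holds for the power method (Anandkumar et al., 2014), and also for the algorithms of Ma, Shi and Steurer (2016) and Schramm and Steurer (2017), which tolerate a constant relative spectral error. Contamination of mass $\epsilon$ can have spectral norm $\epsilon k$ times that of a component. The robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan (2014) needs inverse-polynomial error. General $\ell_1$ tensor approximation loses a factor polynomial in $k$ (Song, Woodruff and Zhong, 2019). Dmitriev et al. (2024) let outliers outnumber small classes, for mean estimation under sub-Gaussian moment bounds. Tang et al. (2026) estimate the joint table of a correctly specified discrete model. We know of no earlier guarantee for general multi-view mixtures, even without a bound on running time, in which the effect of misspecification is independent of $k$.

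Several ingredients are classical: the updates of Lloyd (1982) and Frank and Wolfe (1956), the greedy ball clustering of Charikar et al. (2001), and the use of signed weights from two views to estimate a density in the third (Bonhomme, Jochmans and Robin, 2016). The assignment program and its analysis are the new part. Our results are theoretical, and we have not optimized the running time or the powers of $\gamma$.

## 2 Notation

View $t\in\{1,2,3\}$ takes values in $\mathcal X_t$ and has a feature map $\phi_t$ into a separable RKHS $\mathcal F_t$, with $\|\phi_t(x)\|\le1$. We abbreviate $\phi_t(X_t)$ to $\phi_t$. Put $\mathcal E=\mathcal F_1\oplus\mathcal F_2$, and regard $\mathcal F_1,\mathcal F_2$ as subspaces of $\mathcal E$. For $A\in\mathcal E\otimes\mathcal F_3$, the contractions with $f\in\mathcal E$ and $w\in\mathcal F_3$ are $f^\top A\in\mathcal F_3$ and $Aw\in\mathcal E$.

The Ky Fan norm $\|R\|_{(k)}$ is the sum of the $k$ largest singular values of $R$. It equals the maximum of $\langle R,W\rangle$ over operators with $\|W\|_{\rm op}\le1$ and rank at most $k$. We write $e_i$ for a standard basis vector and $\odot$ for the entrywise product. The letters $C,c$ denote absolute constants. Running times count arithmetic operations and kernel evaluations.

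## 3 Approximately Multi-View Models

We observe $m\ge k$ independent samples from a distribution $Q$ such that

$$d_{TV}(Q,P)\le\epsilon,\qquad P=\sum_{h=1}^k\pi_h\,P_{1h}\otimes P_{2h}\otimes P_{3h}.$$

This covers outliers, dependence between the views within a class, and extra classes of small total weight. The three views may have different distributions.

### 3.1 The Margin of a Kernel

Let $\mu_{th}=\int\phi_t\,dP_{th}$. We say that the kernels have **margin** $\gamma\in(0,1]$ if

$$\Big\|\sum_h\lambda_h\mu_{th}\Big\|\ge\gamma\|\lambda\|_2\qquad\text{for all }\lambda\in\mathbb R^k\text{ and all }t.$$

This quantifies the usual linear independence assumption, and it does not involve the weights.

Write $a_h,b_h,c_h$ for $\mu_{1h},\mu_{2h},\mu_{3h}$, and let $u_h,v_h,w_h$ be the dual bases of their spans. Thus $\langle u_h,a_g\rangle=1_{h=g}$. For any $x$, and any vectors $f_h$ in a Hilbert space,

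$$\sum_h\langle u_h,x\rangle^2\le\gamma^{-2}\|x\|^2,\qquad \Big\|\sum_hf_h\otimes u_h\Big\|^2\le\gamma^{-2}\sum_h\|f_h\|^2. \tag{1}$$

The same holds for $v_h$ and $w_h$.

**Example 1.** Take $P_{th}=N(4h,1)$ and the kernel $e^{-(x-x')^2/2}$. The Gram matrix of the embeddings has entries $3^{-1/2}e^{-8(h-g)^2/3}$. By diagonal dominance, the margin is at least $0.7$ for every $k$.

### 3.2 Existence of a Good Kernel

Call $P$ **$\gamma$-observable** if $\|\sum_h\lambda_hP_{th}\|_1\ge\gamma\|\lambda\|_1$ for all $\lambda$ and $t$. This kernel-free condition is standard for partially observed systems (Golowich, Moitra and Rohatgi, 2022). The next statement is a finite form of the classical extension property of 2-summing operators.

**Proposition 1 (Observability gives a margin).** *If the alphabets $\mathcal X_t$ are finite and $P$ is $\gamma$-observable, then some kernels have margin $\gamma$.*

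**Example 2.** Suppose that in each view the classes have disjoint, unknown sets of letters, and each class puts mass at least $3/4$ on its own set. The mixture is then $\tfrac12$-observable. The margin of the delta kernel may still tend to zero as the sets grow.

## 4 Kernel Algorithm

We describe how to find the embeddings $c_h$ of the third view. The other views are treated in the same way.

### 4.1 Population Case

Suppose we are given centers $x_1,\dots,x_J$, and class $h$ is to be assigned to center $j(h)$. With $z_h=u_h+v_h\in\mathcal E$, define

$$K_j=\sum_{h:\,j(h)=j}z_hz_h^\top,\qquad K=\sum_jK_j,\qquad Zy=\sum_h\langle w_h,y\rangle\,z_h\otimes c_h. \tag{2}$$

In class $h$, the statistic $\langle\phi_1,K_j\phi_2\rangle$ has mean $1_{j=j(h)}$. Moreover,

$$Ka_h\otimes c_h=Zc_h,\qquad Kb_h\otimes c_h=Zc_h,\qquad a_h^\top Zc_h=c_h. \tag{3}$$

Conversely, for any $K_j\succeq0$, the identities (3) force $K(a_h-b_h)=0$ and $\langle a_h,Kb_h\rangle=1$. Hence $(\langle a_h,K_jb_h\rangle)_j$ is a probability vector. Each identity is affine in $(K,Z)$ and involves only two views, so the remaining view can be used to test it in every class at once.

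### 4.2 Finite Sample Case

The algorithm is given $k$ and $\gamma$, but not $\epsilon$. Set

$$\kappa=2/\gamma^2,\qquad M=m,\qquad \gamma_0=\gamma,\qquad \theta=\gamma_0^2/2048 .$$

We write $|\cdot|$ for the norm in the clustering cost. It is the RKHS norm except in Appendix D. Convex programs are solved to additive accuracy $1/M$. For a real number $\omega$ and a vector $n$, let $\operatorname{mean}(\omega,n)=n/\max(\omega,\|n\|)$, with $0/0=0$.

For a distribution $S$, define the residuals

$$\begin{aligned}
R_1(S)&=\mathbb E_S\big[(K\phi_1\otimes\phi_3-Z\phi_3)\,\phi_2^\top\big],\\
R_2(S)&=\mathbb E_S\big[(K\phi_2\otimes\phi_3-Z\phi_3)\,\phi_1^\top\big],\\
R_3(S)&=\mathbb E_S\big[(\phi_1^\top Z\phi_3-\phi_3)\,\phi_2^\top\big],
\end{aligned}$$

and put $r(S)=\sum_i\|R_i(S)\|_{(k)}$. Let $\hat Q$ be the empirical distribution and $\hat{\mathbb E}$ its expectation.

**Step 1 (Assignment).** The input is a list $x_1,\dots,x_J$ in the unit ball of $\mathcal F_3$. The variables are operators $K_j\succeq0$ on $\mathcal E$, with sum $K$, and $Z:\mathcal F_3\to\mathcal E\otimes\mathcal F_3$. Both $K$ and $Z$ must have operator norm at most $\kappa$ and Hilbert–Schmidt norm at most $\kappa\sqrt k$. Put

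$$\omega_j=\hat{\mathbb E}\langle\phi_1,K_j\phi_2\rangle,\qquad n_j=\hat{\mathbb E}\big[\langle\phi_1,K_j\phi_2\rangle\phi_3\big],$$

and minimize

$$\sum_j\big(\omega_j|x_j|^2-2\langle x_j,n_j\rangle\big)+4\kappa\,r(\hat Q). \tag{4}$$

Return the points $y_j=\operatorname{mean}(\omega_j,n_j)$ and the probability vector $\hat q_j\propto\max(\omega_j,0)$. Take $\hat q$ uniform if no $\omega_j$ is positive.

**Step 2 (Iteration).** Start from the list $\{0\}$. In each round, run Step 1 and draw $M$ independent indices from $\hat q$. For each drawn $j$, the next list contains $x_j$, $y_j$, and the points $(1-\theta)x_j+\theta\phi$, where $\phi$ ranges over the observed third-view features. Run $\lceil4\theta^{-1}\log M\rceil+1$ rounds and keep the last output $(y_j,\hat q_j)_j$.

**Step 3 (Labelling).** Repeatedly choose the remaining point $y_j$ whose ball of radius $\gamma/4$ has the most remaining $\hat q$-mass. Remove, as one cluster, all remaining points within $\gamma/2$ of it. Give the $k$ heaviest clusters distinct labels in $[k]$, and give any others label 1. If $i(j)$ is the label of $y_j$, find a linear map $U_3:\mathcal F_3\to\mathbb R^k$ with $\|U_3\|_{\rm op}\le1/\gamma$ that minimizes $\sum_j\hat q_j\|U_3y_j-e_{i(j)}\|_2$.

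**Step 4 (Recovery).** Obtain $U_1,U_2$ in the same way. For $t=1,2$, permute the rows of $U_t$ to maximize $\hat{\mathbb E}\langle U_t\phi_t,U_3\phi_3\rangle$. For $\{t,t',t''\}=\{1,2,3\}$, put $\psi_t=U_{t'}\phi_{t'}\odot U_{t''}\phi_{t''}$. Output

$$\hat\pi_i=\hat{\mathbb E}\,\psi_{3i},\qquad \hat\mu_{ti}=\operatorname{mean}\big(\hat\pi_i,\ \hat{\mathbb E}[\psi_{ti}\phi_t]\big).$$

Compressing the variables to the spans of the observed features preserves feasibility and does not increase either objective. Steps 1 and 3 are therefore bounded semidefinite programs of polynomial size, written in terms of Gram matrices. The permutations in Step 4 are maximum-weight matchings. The total time is $\mathrm{poly}(m,1/\gamma)$.

## 5 Sample Complexity

Individual classes may be erased, so we weight each class by its mass. The loss is

$$\mathcal L=\min_\sigma\sum_h\Big(|\hat\pi_{\sigma(h)}-\pi_h|+\pi_h\sum_t\|\hat\mu_{t,\sigma(h)}-\mu_{th}\|\Big),$$

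where $\sigma$ ranges over permutations of $[k]$.

**Theorem 1 (Embeddings).** *If the kernels have margin $\gamma$, the algorithm satisfies*

$$\mathbb E\,\mathcal L\le C\gamma^{-9}\big(\epsilon+\sqrt{k/m}\big).$$

The same labelling maps recover the densities. Let $G$ be bounded and supported in $[-\frac12,\frac12]^D$, and put $G_\ell=\ell^{-D}G(\cdot/\ell)$. Suppose each $P_{th}$ has a density $f_{th}$ on $\mathbb R^D$, supported in its own unit cube, with $\|G_\ell*f_{th}-f_{th}\|_1\le L\ell^\beta$ for $\ell\le1$. This holds for $\beta$-Hölder densities when $G$ is a smoothing kernel of sufficient order. From a second sample $X^1,\dots,X^m$ from $Q$, form

$$\hat f_{ti}(x)=\frac1m\sum_{s=1}^m\psi_{ti}(X^s)\,G_\ell(x-X_t^s),\qquad \ell=(k/m)^{1/(2\beta+D)}.$$

**Theorem 2 (Densities).** *Under these assumptions and those of Theorem 1,*

$$\mathbb E\min_\sigma\sum_{t,h}\|\hat f_{t,\sigma(h)}-\pi_hf_{th}\|_1\le C_{D,L,G}\,\gamma^{-9}\Big(\epsilon+(k/m)^{\beta/(2\beta+D)}\Big).$$

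On finite alphabets it is enough that a good kernel exists.

**Theorem 3 (Unknown kernel).** *Let the alphabets have at most $N$ letters. Suppose some unknown kernels have margin $\gamma$, as is the case when $P$ is $\gamma$-observable. Given $k$, $\gamma$, $\tau\in(0,1)$ and a probability table $Q$ with $d_{TV}(Q,P)\le\epsilon$, a randomized algorithm running in time $\mathrm{poly}(N,1/\gamma,1/\tau)$ returns a $k$-component mixture with*

$$\mathbb E\min_\sigma\sum_h\Big(|\hat\pi_{\sigma(h)}-\pi_h|+\pi_h\sum_t\|\hat P_{t,\sigma(h)}-P_{th}\|_1\Big)\le C\gamma^{-22}(\epsilon+\tau).$$

**Proposition 2 (Lower bounds).** *For the delta kernel and $m\ge k\ge2$, every estimator has worst-case risk $\mathbb E\mathcal L\ge c(\epsilon+\sqrt{k/m})$, even with margin one. For $k=2$, margin $\gamma\le1/4$ and $\epsilon=6\gamma^3$, the worst-case risk is at least $0.3$ for every $m$.*

The proofs are in the Appendix.

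**Remarks.** The largest tolerable violation lies between $c\gamma^9$ and $C\gamma^3$, uniformly in $k$. We leave the exact power open.

The theorem of Song et al. requires $m\gtrsim k^2/\sigma_k^3\ge k^5$, where $\sigma_k$ is the $k$-th singular value of the two-view operator. It controls every class in a correctly specified model. Theorem 1 controls the weighted loss with $m$ linear in $k$.

In Theorem 3 we may take $P$ to be a nearest $\gamma$-observable $k$-component mixture to $Q$. The output then fits $Q$ in $\ell_1$ within a factor $\mathrm{poly}(1/\gamma)$ of that optimum, up to the additive term in $\tau$. Applying the theorem to two such mixtures and the same $Q$ also gives a uniqueness statement. If they are at distance $\epsilon$, their weighted components can be matched with total $\ell_1$ error $C\gamma^{-22}\epsilon$, for all $k$ and $N$.

# Appendix

## A Analysis of the Assignment Program

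### A.1 Concentration

A *test function* has the form $g=\langle T,(1,\phi_1)\otimes(1,\phi_2)\otimes(1,\phi_3)\rangle$. Its *size* is $\max(\sup|g|,\ \|T\|/\sqrt k)$. Let $\chi_h$ be the $|\cdot|$-distance from $c_h$ to the convex hull of the features used in Step 2.

**Lemma 1 (Uniform deviation).** *There is a random variable $\delta\ge k/M$ with $\mathbb E\delta\le C(\epsilon+\sqrt{k/m})$ such that $\sum_h\pi_h\chi_h\le\delta$ and, simultaneously for all test functions,*

$$|\hat{\mathbb E}g-\mathbb E_Pg|\le\delta\cdot\operatorname{size}(g).$$

*Proof.* Couple the sample to a labelled sample from $P$, so that the fraction $\hat\epsilon$ of altered observations has mean at most $\epsilon$. Let $\xi$ be the norm of the deviation of the clean empirical mean of $\bigotimes_t(1,\phi_t)$ from its expectation. Then $\mathbb E\xi\le\sqrt{8/m}$ and

$$|\hat{\mathbb E}g-\mathbb E_Pg|\le2\hat\epsilon\sup|g|+\xi\|T\|.$$

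Suppose class $h$ has $m_h$ clean observations, of which $m_h'$ were altered. Let $V_h$ be the sum of $\phi_3-c_h$ over these $m_h$ observations. Averaging the unaltered ones gives $m_h\chi_h\le\|V_h\|+2m_h'$. This also holds if none is unaltered, since $\chi_h\le2$. Hence

$$\sum_h\pi_h\chi_h\le\sum_h\big(2|\pi_h-m_h/m|+\|V_h\|/m\big)+2\hat\epsilon .$$

Both $|\pi_h-m_h/m|$ and $\|V_h\|/m$ have mean at most $\sqrt{\pi_h/m}$, and $\sum_h\sqrt{\pi_h}\le\sqrt k$. Take $\delta=2\hat\epsilon+\sqrt k\,\xi+\sum_h\pi_h\chi_h+k/M$. ∎

### A.2 Accuracy of the Assignment

The cost of a list is $\Phi=\sum_h\pi_h\min_j|c_h-x_j|^2$. Call $(\omega_j,n_j)_j$ **$\alpha$-accurate** if there are $\lambda_{hj}\ge0$ with $\sum_j\lambda_{hj}=\pi_h$ such that

$$\Psi:=\sum_{h,j}\lambda_{hj}|c_h-x_j|^2\le\Phi+\alpha,\qquad
\sum_j\Big(\Big|\omega_j-\sum_h\lambda_{hj}\Big|+\Big\|n_j-\sum_h\lambda_{hj}c_h\Big\|\Big)\le\alpha .$$

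**Lemma 2 (Assignment).** *For every list, Step 1 is $C\gamma^{-4}\delta$-accurate.*

*Proof.* For a feasible point, put $p_{hj}=\langle a_h,K_jb_h\rangle$. We first establish three facts.

**(a) Stability.** Every feasible point satisfies $|r(\hat Q)-r(P)|\le6\kappa\delta$ and

$$\sum_j\Big|\omega_j-\sum_h\pi_hp_{hj}\Big|\le\kappa\delta,\qquad\sum_j\Big\|n_j-\sum_h\pi_hp_{hj}c_h\Big\|\le\kappa\delta .$$

Let $\|W\|_{\rm op}\le1$ and $\operatorname{rank}W\le k$, so $\|W\|_{HS}\le\sqrt k$. Each $\langle R_i(S),W\rangle$ is the expectation of a difference of two test functions, each bounded by $\kappa$. For $R_1$ and $R_2$, their tensors have norms at most $\|K\|_{\rm op}\|W\|_{HS}$ and $\|Z\|_{\rm op}\|W\|_{HS}$. For $R_3$, the norms are at most $\|Z\|_{HS}\|W\|_{\rm op}$ and $\|W\|_{HS}$. Each difference thus has size at most $2\kappa$, and Lemma 1 gives the first claim.

For the last claim, test against $\sum_j\langle\phi_1,K_j\phi_2\rangle\langle f_j,\phi_3\rangle$ with $\|f_j\|\le1$. Cauchy–Schwarz gives $\sum_j|\langle\phi_1,K_j\phi_2\rangle|\le\kappa$. Since $\langle K_j,K_{j'}\rangle\ge0$, we also have $\|\sum_jK_j\otimes f_j\|\le\|K\|_{HS}$. The size is therefore at most $\kappa$. Replacing $\langle f_j,\phi_3\rangle$ by signs gives the claim for $\omega_j$.

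**(b) Completeness.** For every assignment $j(\cdot)$, some feasible point has $r(P)=0$ and $p_{hj}=1_{j=j(h)}$.

Use (2). By (1), $K$ and $Z$ have operator norm at most $\kappa$, and both have rank at most $k$. The residuals vanish by (3) and conditional independence.

**(c) Soundness.** For every feasible point there are $\lambda_{hj}\ge0$ with $\sum_j\lambda_{hj}=\pi_h$ and $\sum_{h,j}|\lambda_{hj}-\pi_hp_{hj}|\le\kappa\,r(P)$.

Put $\zeta_h=(Zc_h)w_h$ and

$$\nu_{1h}=\|Ka_h-\zeta_h\|,\qquad\nu_{2h}=\|Kb_h-\zeta_h\|,\qquad\nu_{3h}=|\langle a_h,\zeta_h\rangle-1|.$$

For unit vectors $f_h\in\mathcal E$, the operator $W=\sum_h(f_h\otimes w_h)v_h^\top$ has rank at most $k$ and, by (1), norm at most $\gamma^{-2}$. It satisfies

$$\langle R_1(P),W\rangle=\sum_h\pi_h\langle Ka_h-\zeta_h,f_h\rangle .$$

Treat $R_2$ in the same way with $u_h$ in place of $v_h$, and test $R_3$ against $\sum_h\pm w_hv_h^\top$. Optimizing the vectors and signs gives

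$$\sum_h\pi_h(\nu_{1h}+\nu_{2h}+\nu_{3h})\le\gamma^{-2}r(P). \tag{5}$$

Since $K_j\succeq0$, we have $p_{hj}\ge-\frac14\langle a_h-b_h,K_j(a_h-b_h)\rangle$. As $\|a_h-b_h\|\le2$, the negative parts of $(p_{hj})_j$ sum to at most $\frac12(\nu_{1h}+\nu_{2h})$. Also,

$$\Big|\sum_jp_{hj}-1\Big|=|\langle a_h,Kb_h\rangle-1|\le\nu_{2h}+\nu_{3h}.$$

So $(p_{hj})_j$ is within $2(\nu_{1h}+\nu_{2h}+\nu_{3h})$ of a probability vector in $\ell_1$. With (5), this proves (c).

Now let $A=\sum_h\pi_h|c_h|^2$. Applying (a) and (b) to the nearest-center assignment, the minimum of (4) is at most $\Phi-A+3\kappa\delta+24\kappa^2\delta$.

For the computed solution, take $\lambda$ from (c) and write $\hat r=r(\hat Q)$. By (a) and (c), both $\sum_j|\omega_j-\sum_h\lambda_{hj}|$ and $\sum_j\|n_j-\sum_h\lambda_{hj}c_h\|$ are at most $\kappa\hat r+7\kappa^2\delta$. Its objective is therefore at least

$$\Psi-A-3(\kappa\hat r+7\kappa^2\delta)+4\kappa\hat r .$$

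Comparing the two bounds gives $\Psi-\Phi+\kappa\hat r\le C\kappa^2\delta$. Since $\Psi\ge\Phi$, both requirements of accuracy follow. ∎

## B Convergence of the Iteration

We allow two norms here, for use in Appendix D. The features lie in the unit ball of a norm $\|\cdot\|$, and $|\cdot|\le\|\cdot\|$ is a Hilbert seminorm.

For $q\ge0$ and $\|y\|\le1$,

$$q\,\|\operatorname{mean}(\omega,n)-y\|\le2\|n-qy\|+|\omega-q|. \tag{6}$$

Indeed, with $s=\max(\omega,\|n\|)$, the left side is at most $|q-s|+\|n-qy\|$. Since $q=\max(q,\|qy\|)$, we have $|q-s|\le\max(|\omega-q|,\|n-qy\|)$.

**Lemma 3 (Convergence).** *Suppose the $c_h$ of positive weight are at pairwise $|\cdot|$-distance at least $\gamma_0\in(0,1]$. Suppose every call to Step 1 is $\alpha$-accurate, where $\alpha\ge\max(k/M,\sum_h\pi_h\chi_h)$. Then the expected Wasserstein-1 distance between the output $\sum_j\hat q_j\delta_{y_j}$ of Step 2 and $\sum_h\pi_h\delta_{c_h}$ is at most $C\alpha/\gamma_0^3$ in $|\cdot|$, and at most $C\alpha/\gamma_0^4$ in $\|\cdot\|$.*

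*Proof.* Discard classes of weight zero and consider one round. Put $d_{hj}=|c_h-x_j|$ and $q_j=\sum_h\lambda_{hj}$. Accuracy gives $\|\hat q-q\|_1\le2\alpha$.

Let $c_{h(j)}$ be nearest to $x_j$. If $h\ne h(j)$, then $\gamma_0\le|c_h-c_{h(j)}|\le2d_{hj}$. Hence, for all $h$,

$$|c_h-c_{h(j)}|\le4d_{hj}^2/\gamma_0,\qquad\|c_h-c_{h(j)}\|\le8d_{hj}^2/\gamma_0^2 .$$

In any seminorm, the mean distance of weighted points from their barycenter is at most twice their mean distance from any fixed point. Apply this to the weights $(\lambda_{hj})_h$ and the point $c_{h(j)}$. Then use (6) to replace the barycenter by $y_j$. We get

$$\sum_{h,j}\lambda_{hj}|y_j-c_h|\le\frac{8\Psi}{\gamma_0}+2\alpha,\qquad
\sum_{h,j}\lambda_{hj}\|y_j-c_h\|\le\frac{16\Psi}{\gamma_0^2}+2\alpha. \tag{7}$$

Let $d'_{hj}$ be the $|\cdot|$-distance from $c_h$ to the points that enter the next list if $j$ is drawn. Put $\eta=\gamma_0/16$, so that $\theta=\eta^2/8$. We claim that

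$$(d_{hj}')^2\le(1-\theta/2)\,d_{hj}^2+(\theta\eta/2)\,|y_j-c_h|+\chi_h. \tag{8}$$

There are three cases.

- If $d_{hj}\le\eta$, then $(d_{hj}')^2$ is at most both $d_{hj}^2$ and $\eta|y_j-c_h|$. Take a convex combination.
- If $\chi_h>\eta/2$, use $d'_{hj}\le d_{hj}\le2$ and $2\theta\le\chi_h$.
- Otherwise $d_{hj}>\eta$ and $\chi_h\le d_{hj}/2$. Some point $\phi$ of the convex hull, and hence some feature, satisfies $\langle\phi-x_j,c_h-x_j\rangle\ge d_{hj}^2/2$. Moving toward that feature gives $(d_{hj}')^2\le(1-\theta)d_{hj}^2+4\theta^2\le(1-\theta/2)d_{hj}^2$.

Summing (8) and using (7) gives

$$\sum_{h,j}\lambda_{hj}(d_{hj}')^2\le(1-\theta/4)\Psi+2\alpha .$$

It remains to account for the sampling. Put $\lambda'_{hj}=\lambda_{hj}\min(1,\hat q_j/q_j)$, taken as zero when $q_j=0$, and $\pi_h'=\sum_j\lambda'_{hj}$. Then $\sum_h(\pi_h-\pi'_h)\le\alpha$. For the analysis, mark each drawn index $j$ with class $h$ with probability $\lambda'_{hj}/\hat q_j$, and otherwise leave it unmarked.

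Class $h$ receives no mark with probability $(1-\pi'_h)^M$. If it receives one, its first marked index has law $\lambda'_{hj}/\pi_h'$. Since $\pi'_h(1-\pi'_h)^M\le1/M$ and squared distances are at most 4, the cost $\Phi'$ of the next list satisfies

$$\mathbb E\Phi'\le\sum_{h,j}\lambda'_{hj}(d_{hj}')^2+4\alpha+4k/M\le(1-\theta/4)\Phi+11\alpha .$$

The initial cost is at most one. In the last round, therefore,

$$\mathbb E\Psi\le1/M+44\alpha/\theta+\alpha\le C\alpha/\gamma_0^2 .$$

Substitute this in (7). Changing the weights from $q$ to $\hat q$ costs at most $2\alpha$ more. ∎

## C Proofs of Theorems 1 and 2

### C.1 Labelling and Alignment

**Lemma 4 (Labelling).** *Let $\Delta$ be the Wasserstein distance in $\|\cdot\|$ from Lemma 3. For some permutation $\sigma_3$,*

$$\sum_h\pi_h\|U_3c_h-e_{\sigma_3(h)}\|_2\le C\Delta/\gamma+1/M .$$

*Proof.* Let $\Gamma$ be an optimal coupling of $h$ and $j$, and put $S_h=\{j:\|y_j-c_h\|\le\gamma/8\}$. The $\Gamma$-mass $B$ of pairs with $j\notin S_h$ is at most $8\Delta/\gamma$. By (1), distinct $c_h$ are at least $\sqrt2\gamma$ apart. A cluster has diameter at most $\gamma$, so it meets at most one $S_h$.

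Suppose the first cluster to meet $S_h$ does not contain it. Since $S_h$ has diameter at most $\gamma/4$, the inner ball of that cluster misses $S_h$. Its remaining points then lie outside every $S_g$. By the greedy choice, their mass is at least $\hat q(S_h)$. Different $h$ give different clusters, so all such $S_h$ together have mass at most $B$.

Thus, outside $\Gamma$-mass $2B$, the index $j$ lies in a cluster containing all of the nonempty set $S_h$. There are at most $k$ such clusters, so the $k$ heaviest clusters have mass at least $1-2B$. It follows that some permutation $\sigma_3$ satisfies $\Gamma\{i(j)\ne\sigma_3(h)\}\le4B$.

For every feasible $U$, the objective of Step 3 and $\sum_h\pi_h\|Uc_h-e_{\sigma_3(h)}\|_2$ now differ by at most $\Delta/\gamma+4\sqrt2B$. The latter vanishes at the feasible map $\sum_he_{\sigma_3(h)}w_h^\top$. ∎

Let $\Lambda$ be the sum of the left side of Lemma 4 over the three views. Put $\Lambda'=\Lambda/\gamma+\delta/\gamma^2$.

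**Lemma 5 (Recovery).** *After Step 4, for each $t$,*

$$\sum_h\pi_h\big\|U_{t'}\mu_{t'h}\odot U_{t''}\mu_{t''h}-e_{\sigma_3(h)}\big\|_1\le9\Lambda', \tag{9}$$

*and $\mathcal L\le C\Lambda'$.*

*Proof.* If $\|f'\|_2\le1/\gamma$, Cauchy–Schwarz gives

$$\|f\odot f'-e_i\odot e_{i'}\|_1\le\gamma^{-1}\|f-e_i\|_2+\|f'-e_{i'}\|_2. \tag{10}$$

For a row permutation $\Pi$, the test function $\langle\Pi U_t\phi_t,U_3\phi_3\rangle$ has size at most $\gamma^{-2}$. By (10) and Lemma 1, its empirical mean is within $\Lambda'$ of $\pi\{h:\Pi\sigma_t(h)=\sigma_3(h)\}$. Some $\Pi$ makes this mass equal to one, so the chosen permutation misaligns mass at most $2\Lambda'$. The two permutations together misalign at most $4\Lambda'$, and (10) gives (9).

For $\|f_i\|\le1$, the test function $\sum_i\psi_{ti}\langle f_i,\phi_t\rangle$ is bounded by $\gamma^{-2}$. Its tensor is the image of $\sum_ie_i\otimes e_i\otimes f_i$ under $U_{t'}^\top\otimes U_{t''}^\top\otimes I$, so its size is at most $\gamma^{-2}$. The same holds for $\sum_i\pm\psi_{ti}$. With (9), this yields

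$$\sum_h|\hat\pi_{\sigma_3(h)}-\pi_h|\le10\Lambda',\qquad
\sum_h\big\|\hat{\mathbb E}[\psi_{t,\sigma_3(h)}\phi_t]-\pi_h\mu_{th}\big\|\le10\Lambda' .$$

Now apply (6). ∎

### C.2 Completing the Proofs

*Proof of Theorem 1.* Condition on the coupled samples of Lemma 1. By Lemma 2, Lemma 3 applies with $\alpha=C\gamma^{-4}\delta$, $\gamma_0=\gamma$ and $|\cdot|=\|\cdot\|$. Hence $\mathbb E\Delta\le C\gamma^{-7}\delta$. We may take $\delta$ to be the largest of its values for the three views. Lemmas 4 and 5 then give $\mathbb E\mathcal L\le C\,\mathbb E\Lambda'\le C\gamma^{-9}\delta$. Take the expectation over the samples. ∎

*Proof of Theorem 2.* Condition on the maps $U_t$ and consider $t=3$. Since $\|\psi_3\|_1\le\gamma^{-2}$, replacing the second sample by a coupled sample from $P$ changes the total $L^1$ error by at most $2\epsilon\gamma^{-2}\|G\|_1$ in expectation. Under $P$, (9) bounds the total bias by $9\Lambda'\|G\|_1+L\ell^\beta$.

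Let $A_{ih}$ and $B_{ih}$ be the second moments of $(U_1\phi_1)_i$ and $(U_2\phi_2)_i$ in class $h$. Then $\sum_i\sqrt{A_{ih}B_{ih}}\le\gamma^{-2}$, and conditional independence gives

$$\operatorname{Var}\hat f_{3i}(x)\le\frac1m\sum_h\pi_hA_{ih}B_{ih}\,(G_\ell^2*f_{3h})(x).$$

The function $G_\ell^2*f_{3h}$ has integral $\ell^{-D}\|G\|_2^2$ and support of volume at most $2^D$. By subadditivity of the square root and Cauchy–Schwarz,

$$\sum_i\int\sqrt{\operatorname{Var}\hat f_{3i}}\le\gamma^{-2}\,2^{D/2}\|G\|_2\sqrt{k/(m\ell^D)} .$$

Insert the value of $\ell$ and the bound on $\mathbb E\Lambda'$. ∎

## D Proof of Theorem 3

### D.1 An Assignment Program over All Kernels

Let $\mathcal Y$ be the disjoint union of the alphabets. Take $\phi_t(x)=e_x$ and let $\|\cdot\|$ be the $\ell_1$ norm, so that $\mu_{th}=P_{th}$. Evaluating the dual vectors of the unknown kernels gives functions $u_h,v_h,w_h$ on the three alphabets, which we extend by zero to $\mathcal Y$. They satisfy $\langle u_h,a_g\rangle=1_{h=g}$ and $\sum_hu_h(x)^2\le\gamma^{-2}$, and likewise for $v_h,w_h$. Put $\hat Q=Q$, $M=\lceil k/\tau\rceil$ and $\delta=2\epsilon+\tau$.

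The variables are now positive semidefinite matrices $K_j$ and $Z_x$ (for $x\in\mathcal X_3$), all indexed by $\mathcal Y$, with

$$\sum_jK_j=\sum_xZ_x=K,\qquad K(y,y)\le\kappa\quad\text{for all }y.$$

We treat matrices as bilinear forms. Let $\mathcal W$ be the set of families $(W_y)_{y\in\mathcal Y}$ of positive semidefinite matrices on $\mathcal Y$ whose sum has diagonal at most one. Define $r=r_1+r_2+r_3$, where

$$\begin{aligned}
r_1(S)&=\max_{\mathcal W}\ \mathbb E_S\sum_y\Big[K(y,X_1)W_y(X_3,X_2)-\sum_xZ_x(y,X_3)W_y(x,X_2)\Big],\\
r_3(S)&=\max_{W\succeq0,\ \operatorname{diag}W\le1}\ \mathbb E_S\Big[\sum_xZ_x(X_1,X_3)W(x,X_2)-W(X_3,X_2)\Big],
\end{aligned}$$

and $r_2$ is $r_1$ with $X_1$ and $X_2$ exchanged. Each $r_i$ is convex in the variables and is evaluated by a semidefinite program. The ellipsoid method therefore minimizes (4) in polynomial time, for any given Hilbert seminorm $|\cdot|\le\|\cdot\|_1$.

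We check the three facts used in Lemma 2.

**(a)** Each integrand above is bounded by $2\kappa$. For the terms containing $Z_x$ in $r_1$ and $r_2$, Cauchy–Schwarz gives

$$\Big|\sum_{x,y}Z_x(y,X_3)W_y(x,X_2)\Big|^2\le\sum_{x,y}Z_x(y,y)W_y(X_2,X_2)\cdot\sum_{x,y}Z_x(X_3,X_3)W_y(x,x)\le\kappa^2 .$$

For the other terms, use the entrywise bounds $|K|\le\kappa$, $\sum_x|Z_x|\le\kappa$ and $\sum_y|W_y|\le1$. Likewise $\sum_j|K_j(X_1,X_2)|\le\kappa$. Stability now follows from $|\mathbb E_Qg-\mathbb E_Pg|\le\delta\sup|g|$.

**(b)** With $z_h=u_h+v_h+w_h$, take $K_j=\sum_{j(h)=j}z_hz_h^\top$ and $Z_x=\sum_hc_h(x)z_hz_h^\top$. Then $K(y,a_h)=K(y,b_h)=z_h(y)$ and $Z_x(y,c_h)=c_h(x)z_h(y)$. Every integrand therefore has mean zero in every class.

**(c)** Put $Z^g=\sum_xw_g(x)Z_x$. Let $\Theta$ be a nonnegative $k\times k$ matrix with row and column sums at most one, and let $f_{hg}\in\mathbb R^{\mathcal Y}$ satisfy $\|f_{hg}\|_1\le1$. The family

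$$W_y=\gamma^2\sum_{h,g}\Theta_{hg}\,|f_{hg}(y)|\,\big(v_h+\operatorname{sgn}(f_{hg}(y))\,w_g\big)^{\otimes2}$$

belongs to $\mathcal W$. Substituting it in $r_1$ gives

$$\sum_{h,g}\pi_h\Theta_{hg}\big[1_{h=g}K(f_{hg},a_h)-Z^g(f_{hg},c_h)\big]\le\gamma^{-2}r_1(P). \tag{11}$$

Take $\Theta=I$ here and in the analogous bound for $r_2$. In $r_3$, take $W=\gamma^2\sum_h(v_h\pm w_h)^{\otimes2}$. This gives (5) with $\zeta_h=Z^hc_h$, where $\nu_{1h}$ and $\nu_{2h}$ are measured in $\ell_\infty$. The rest of (c) is unchanged, with Hölder's inequality in place of Cauchy–Schwarz.

The conclusion of Lemma 2 used only (a)–(c). So this program is also $C\gamma^{-4}\delta$-accurate.

### D.2 Learning a Separating Kernel

Run the program once with the list $\{0\}$, for which no seminorm is needed. By (a) and (b), its solution $(K,Z)$ has $r(P)\le C\gamma^{-2}\delta$. Define $|f|^2=K(f,f)/\kappa$, so that $|f|\le\|f\|_1$.

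**Lemma 6 (Separation).** *After deleting classes of total weight at most $C\gamma^{-4}\delta$, the remaining $c_h$ are at pairwise $|\cdot|$-distance at least $\gamma^3/4$.*

*Proof.* Order the classes of positive weight by decreasing weight. Join $h<g$ by an edge if $|Z^g(a_g,c_h)|>1/4$. Choose a maximal system of edge weights $s_{hg}\ge0$ whose total at each vertex $h$ is at most $\pi_h$.

Since $\pi_g\le\pi_h$ on each edge, $\Theta_{hg}=s_{hg}/\pi_h$ has row and column sums at most one. Applying (11) with $f_{hg}=\pm a_g$ gives $\sum s_{hg}\le4\gamma^{-2}r(P)$. By maximality, every edge has an endpoint whose total equals its weight. Delete all such vertices, whose weight is at most $8\gamma^{-2}r(P)$. Also delete the classes with $\nu_{3g}>1/4$, whose weight is at most $4\gamma^{-2}r(P)$ by (5).

For surviving classes $h<g$, put $f=c_g-c_h$. Using $|w_g(x)|\le1/\gamma$ and $\sum_xZ_x=K$, we obtain

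$$\tfrac12\le|Z^g(a_g,f)|\le\gamma^{-1}\sqrt{K(a_g,a_g)\,K(f,f)}\le\gamma^{-1}\kappa\,|f| . \qquad ∎$$

*Proof of Theorem 3.* Learn such a seminorm for each view. If the deleted classes have total weight above $1/2$, the claimed bound is trivial. Otherwise set their weights to zero and renormalize, obtaining a mixture $P'$ with the same dual functions. Section D.1 applies to $P'$ with $\delta'=C\gamma^{-4}\delta$.

Run Steps 1–4 with the program of D.1, the learned seminorms and $\gamma_0=\gamma^3/4$. In Step 2 use every letter as a feature, so that $\chi_h=0$. In Step 3, distances are in $\ell_1$ and the operator norm is from $\ell_1$ to $\ell_2$.

Lemma 3, with $\alpha=C\gamma^{-8}\delta$, gives $\mathbb E\Delta\le C\gamma^{-20}\delta$. The proofs of Lemmas 4 and 5 apply in these norms: the map $\sum_he_hw_h^\top$ has norm at most $1/\gamma$, and deviations are now controlled by the supremum norm alone. They give expected loss $C\gamma^{-22}\delta$ with respect to $P'$, and hence with respect to $P$. Finally, replace $\hat\pi$ and each $\hat\mu_{ti}$ by a nearest probability vector in $\ell_1$. This at most doubles the loss. ∎

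## E Proofs of the Propositions

*Proof of Proposition 1.* Fix a view. As $\phi$ ranges over maps from $\mathcal X_t$ into the unit ball of $\mathbb R^k$, the matrices with columns $\int\phi\,dP_{th}$ form a compact convex set. Let $g$ be a standard Gaussian vector. The support function of this set, at a matrix $A$ with columns $A_h$, is

$$\sum_x\Big\|\sum_hP_{th}(x)A_h\Big\|_2=\sqrt{\pi/2}\;\mathbb E\Big\|\sum_h\langle g,A_h\rangle P_{th}\Big\|_1\ge\gamma\sum_h\|A_h\|_2\ge\langle A,\gamma I\rangle .$$

So the set contains $\gamma I$, and the corresponding feature map has margin $\gamma$. ∎

*Proof of Proposition 2.* Take $P_{th}=\delta_h$. Given any estimator, let $\tilde\pi_h$ be the sum of those $\hat\pi_i$ with $\|\hat\mu_{1i}-e_h\|_2<1/2$. Then $\|\tilde\pi-\pi\|_1\le4\mathcal L$. For $m\ge k\ge2$, the minimax $\ell_1$ risk for a distribution on $k$ points is at least $c\sqrt{k/m}$ (see Han, Jiao and Weissman, 2015). Two weight vectors at total variation distance $\epsilon$ are compatible with the same $Q$, which gives the term $c\epsilon$.

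For the second claim, let all views be Bernoulli$(\frac12+s)$ given the class. In one mixture, $s=\pm\gamma$ with equal weights. In the other, $s=2\gamma$ or $-\gamma/2$, with weights $\frac15$ and $\frac45$. Each $2\times2$ matrix of embeddings has absolute determinant at least $2\gamma$ and norm at most $\sqrt2$, so both margins are at least $\gamma$.

The first two moments of $s$ agree, and the third moments differ by $\frac32\gamma^3$. Each of the eight cell probabilities therefore differs by $\frac32\gamma^3$, and the total variation distance is $6\gamma^3$. Both mixtures are compatible with the same $Q$, while their weight vectors are $0.6$ apart in $\ell_1$ under either matching. ∎
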